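# The Probability of Exactly Recovering the Vertex Ordering of a Preferential Attachment Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—The arrival order of the nodes of an Erdős–Rényi graph can be guessed with probability $1/n!$ and no better. We find the counterpart of this number for preferential attachment graphs with a fixed number $m\ge2$ of edges per node. The minimax probability that a randomized estimator recovers the whole order is asymptotic to $C\rho^n e^{-\mu n^{1/3}}n^{\beta}/n!$. Here $C>0$ is a constant, $\rho,\mu,\beta$ are explicit, and $\mu$ involves the first zero of the Airy function. For $m\ge3$ the same formula holds for deterministic estimators. As a consequence, for $m\ge2$ we determine the maximal leakage from the order to the graph up to a constant that we do not evaluate and an $o(1)$ error. We also show that the successes of the optimal randomized estimator occur on atypical graphs, whose hubs are polynomially smaller than usual.**

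## I. Introduction

A network that grows one node at a time retains traces of the order in which its nodes came. Magner, Grama, Sreedharan and Szpankowski [1] posed the recovery of this order as a game: an adversary renames the nodes, and an estimator must undo the renaming. For Erdős–Rényi graphs they noted that the chance of exact success is at most $1/n!$. For preferential attachment graphs with $m\geq 3$ they bounded it by $O(\log\log n/\log n)$.

In this work we ask what takes the place of $1/n!$ for preferential attachment. Equivalently, by what factor does seeing the graph improve on a blind guess? This factor matters for privacy, since it bounds the gain in guessing any function of the arrival order under any prior. We find it up to a multiplicative constant, which we prove to exist. It is exponential in $n$, with a stretched exponential correction that is absent for trees.

The answer cannot be read off from typical graphs. The success probability is the mean of the reciprocal of the number of feasible orders, and this mean is dominated by rare graphs. We instead write it as a weighted count of acyclic digraphs, and convert the count into a random walk in a slowly weakening linear potential.

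We turn to earlier work. The typical number of feasible orders was estimated in [1], [2]. Partial and approximate recovery are studied in [3] and, for trees, in [4]–[6]. We know of no earlier asymptotic formula for the probability of exact recovery when $m\ge2$.

Several of our tools have precedents. Acyclic automata were counted exactly by Liskovets [7] and encoded by parking functions by Priez [8]; our exploration is a weighted relative of that encoding. Elvey Price, Fang and Wallner [9] discovered Airy-type stretched exponentials in the enumeration of acyclic digraphs with one source, with bounds sharp up to constants (see also [10]). A semigroup method giving full expansions for tree-child networks appears in [11], and the Airy operator is known to govern area-tilted random walks [12]. Our Proposition 1 is an adiabatic theorem in this spirit. We prove it in full, for the unbounded steps that our problem requires.

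## II. Main results

### A. Formulation of the problem

We use the model $G_m(n)$ of [1]. The tree $G_1(n)$ starts from vertex 1 with a loop, and vertex $t\geq 2$ attaches to $j<t$ with probability $\deg_{t-1}(j)/(2(t-1))$. The multigraph $G_m(n)$ is obtained from $G_1(mn)$ by merging consecutive blocks of $m$ vertices. Throughout, $m$ is fixed and constants may depend on it.

An adversary sees $G\sim G_m(n)$ and chooses a possibly random permutation $\pi$. An estimator $\phi$ sees $\pi(G)$ and succeeds if it outputs $\pi^{-1}$. As in [1], $R_*$ is the minimax probability of error over deterministic estimators, and $\Gamma(G)$ is the set of permutations $\sigma$ for which $\sigma(G)$ has positive probability. We write $P_n$ for the minimax probability of *success* when the estimator may use private randomness.

### B. An exact formula for the minimax risk

A *configuration* $D$ on $[n]$ consists of a root, which carries $m$ loops, and $m$ numbered outgoing edges at every other vertex. The first edge of a non-root vertex is not a loop, and the non-loop edges form an acyclic digraph. Let $\ell_v$ count the loops at $v$, and let $\iota_v$ count the other edges entering $v$. The degree of $v$ is then $d_v=m+\ell_v+\iota_v$.

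With $a^{\overline k}=a(a+1)\cdots(a+k-1)$, define
$$w(D)=\prod_v \eta_v\,(m+\ell_v)^{\overline{\iota_v}},\qquad Z_n=\frac{2^{m(n-1)}(mn-1)!}{(m-1)!}.$$
Here $\eta_v=1$ for the root. For any other vertex, $\eta_v$ is the product, over the indices $i$ of its loops, of $i-1$ plus the number of its loops with smaller index.

Let $A_n$ be the total weight of all configurations on $[n]$. Let $A_n^{\rm sym}$ be the weight of those whose underlying multigraph has a nontrivial automorphism.

**Theorem 1** (Value of the game). *For all $m,n\ge1$,*
$$P_n=\mathbb E\Big[\frac1{|\Gamma(G)|}\Big]=\frac{A_n}{n!\,Z_n},\qquad 1-R_*=\frac{A_n-A_n^{\rm sym}}{n!\,Z_n}.$$
*The value $P_n$ is attained by outputting a uniform element of $\Gamma(\pi(G))$.*

### C. Asymptotics for specific models

Let $a_1=-2.338\ldots>a_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$.

**Theorem 2** (Exact recovery for preferential attachment). *For fixed $m\ge2$ there is $C_m>0$ such that*
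$$P_n=\frac{C_m\,\rho^{\,n}\,e^{-\mu n^{1/3}}\,n^{\beta}}{n!}\,\big(1+O(n^{-1/3})\big),\tag{1}$$
*where*
$$\rho=\frac{(m+1)^{m+1}}{2m^m},\qquad \mu=\frac{3|a_1|}{2}\Big(\frac{(m+1)(m-1)^2}{m}\Big)^{1/3},\qquad \beta=\frac{4m^3+m^2-2m+3}{12m^2}.$$
*For $m\ge3$, moreover, $1-R_*=(1-O(n^{-1/5}))P_n$.*

For example, $m=3$ gives $\rho=128/27$, $\mu\approx6.128$ and $\beta=19/18$.

Trees behave differently. For $m=1$, $A_n$ counts labeled plane trees whose root has two lists of children. Hence $A_n/n!$ is the $n$th Catalan number, and $n!P_n\sim2^{n+1}/\sqrt{\pi n}$.

The largest degree in $G_m(n)$ is typically of order $n^{1/2}$ [16]. The graphs on which recovery succeeds have much smaller hubs.

**Theorem 3** (Degrees given success). *Fix $m\ge2$ and $\varepsilon,B>0$, and condition on the success of the randomized estimator of Theorem 1. With probability $1-O(n^{-B})$, for every $i$ the $i$th largest degree is at most $n^{\varepsilon}(n/i)^{(m-1)/(2m)}$.*

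The method also applies to *uniform attachment*. In this model vertex 1 carries $m$ loops, and every later vertex picks $m$ older vertices independently and uniformly.

**Theorem 4** (Uniform attachment). *For fixed $m\ge2$, formula (1) holds for randomized estimators in the uniform attachment model, with another positive constant and with*
$$\rho=em,\qquad \mu=3|a_1|\big((m-1)^2/2\big)^{1/3},\qquad \beta=(4m-1)/6.$$

In this model $A_n/n=((n-1)!)^{m+1}P_n$ is the number, studied in [7], of acyclic automata with $m$ letters, $n-1$ labeled transient states and one absorbing state. Theorem 4 therefore gives its asymptotics as well.

### D. Connection to leakage and compression

Regard $\pi\mapsto\pi(G)$, with $\pi$ independent of $G$, as a channel. The proof of Theorem 1 shows that
$$\sum_H\max_\pi\mathbb P[\pi(G)=H]=n!\,P_n.$$
The logarithm of the left side is the *maximal leakage* of the channel [13]; see [15] for its role in other exact recovery problems. It is also the minimax pointwise regret [14] for compressing a graph whose nodes have names but whose arrival order is unknown. For $G_m(n)$ with $m\ge2$, both quantities thus equal
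$$n\log\rho-\mu n^{1/3}+\beta\log n+\log C_m+O(n^{-1/3}).$$

## III. Proofs

### A. Proof of Theorem 1

Suppose that every non-loop edge of $D$ points to a smaller label. Multiplying the attachment probabilities shows that the process produces $D$ with probability $w(D)/Z_n$.

For a multigraph $H$ on $[n]$, let $w(H)$ be the total weight of the configurations with underlying multigraph $H$. All of them orient $H$ in the same way. Indeed, the loops determine the out-degrees, so the edges on which two orientations differ form an Eulerian digraph, which is empty by acyclicity. It follows that $\Gamma(H)$ is the set of topological orders of this orientation, and
$$\mathbb P[G=\sigma(H)]=w(H)/Z_n\qquad\text{for all }\sigma\in\Gamma(H).$$

Against a uniform $\pi$, the posterior of $\pi^{-1}$ given $\pi(G)=H$ is therefore uniform on $\Gamma(H)$. The best success probability against this adversary is $\sum_Hw(H)/(n!Z_n)=\mathbb E[1/|\Gamma(G)|]$. A uniform guess from $\Gamma(\pi(G))$ achieves this against every adversary.

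Now let $\phi$ be deterministic. If $G$ has an automorphism $\alpha\ne\mathrm{id}$, then $\pi$ and $\pi\alpha$ give the same input, so the adversary can force an error. Choosing $\pi$ uniformly on the remaining graphs limits the success probability to $(A_n-A_n^{\rm sym})/(n!Z_n)$.

Conversely, fix one positive-probability representative of each isomorphism class, and let $\phi$ output an isomorphism onto it. This succeeds whenever $G$ is an asymmetric representative. Each asymmetric class has $n!$ labelings, so the bound is attained. □

### B. Products of slowly varying matrices

Let $p$ be a distribution on $\{0,1,\dots\}$ with full support, mean 1, variance $\kappa_2$ and third central moment $\kappa_3$. For $j\ge2$, $h\ge1$ and $k\ge0$, let $T_j[h,k]>0$. Let $T_j$ be the matrix indexed by $\{1,2,\dots\}$ with entry $T_j[h,k]$ in position $(h,h+k-1)$ and zeros elsewhere.

**Proposition 1.** *Let $\theta>0$, and let $g:[0,\infty)\to[0,1]$ be nonincreasing and Lipschitz, with $g(\xi)=1-\theta\xi+O(\xi^2)$. Suppose that for some $C$, some $\vartheta<1$ and some function $b$, we have $p(k)(1+|b(k)|)\le C\vartheta^k$ and*
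$$\big|T_j[h,k]-p(k)g(h/j)^k\big|\le C\vartheta^k/j,\tag{2}$$
$$\Big|T_j[h,k]-p(k)\Big(1-\frac{\theta kh}{j}+\frac{b(k)}j\Big)\Big|\le C\vartheta^k\,\frac{h^2}{j^2}.\tag{3}$$
*Let $x_2\in\ell^2$ have positive entries, and put $x_{j+1}=x_jT_j$. Then for some $c>0$,*
$$x_n(1)=c\,n^{\gamma-1/2}\exp\!\big(3a_1(\kappa_2\theta^2/2)^{1/3}n^{1/3}\big)\big(1+O(n^{-1/3})\big),$$
*where $\gamma=\theta\kappa_3/(6\kappa_2)+\theta\kappa_2/2+\bar b$ and $\bar b=\sum_kp(k)b(k)$.*

*Proof.* Norms and vector error terms are in $\ell^2$. A matrix whose $(h,h+k-1)$ entries are $O(\delta\vartheta^k)$ has norm $O(\delta)$. Let $W$ be the matrix with these entries equal to $p(k)$, and set
$$L=L_j=\Big(\frac{\kappa_2j}{2\theta}\Big)^{1/3},\qquad\lambda_j=1+\frac{\kappa_2a_1}{2L^2}+\frac\gamma j,\qquad\psi(\xi)=\frac{\mathrm{Ai}(\xi+a_1)}{\mathrm{Ai}'(a_1)}.$$
Then $\psi''=(\xi+a_1)\psi$, $\psi(\xi)=\xi+O(\xi^3)$ and $\int_0^\infty\psi^2=1$. The function $\psi$ is positive on $(0,\infty)$, and all its derivatives decay superexponentially at $+\infty$.

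*a) A right approximate eigenvector:* Put $u_j(h)=L^{-1/2}\psi(h/L)$. Since $u_j(0)=0$, the boundary contributes nothing. For $u=u_{j+1}$, (3) and Taylor's formula give
$$T_ju=u+\frac{\kappa_2}2u''-\frac{\theta h}ju+\frac{\kappa_3}6u'''-\frac{\theta\kappa_2h}ju'+\frac{\bar b}ju+O(j^{-4/3}).$$
Use the differential equation, the relation $\kappa_2/(2L^3)=\theta/j$, and
$$u_{j+1}-u_j=-\frac{L^{-1/2}}{3j}\Big(\frac\psi2+\xi\psi'\Big)(h/L)+O(j^{-2}).$$
We obtain
$$r_j:=T_ju_{j+1}-\lambda_ju_j=j^{-1}L^{-1/2}\chi(h/L)+O(j^{-4/3}),$$
where
$$\chi=\frac{\theta\kappa_3}{3\kappa_2}\psi'''-\theta\kappa_2\,\xi\psi'+(\bar b-\gamma)\psi-\frac13\Big(\frac\psi2+\xi\psi'\Big).$$
On $(0,\infty)$ we have $\int\psi\psi'''=\frac12$ and $\int\xi\psi\psi'=-\frac12$, so $\int\psi\chi=0$ by the choice of $\gamma$. Comparing sums with integrals gives $\|r_j\|=O(1/j)$ and $\langle u_j,r_j\rangle=O(j^{-4/3})$.

*b) A left approximate eigenvector:* Let $\hat p$ be the generating function of $p$, and define $V$ by
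$$\sum_{h\ge1}V(h)z^h=\frac{\kappa_2z}{2(\hat p(z)-z)}.$$
Comparing coefficients shows that $VW=V$ and $V(1)=\kappa_2/(2p(0))$. The factorization
$$\hat p(z)-z=(1-z)\Big(1-\sum_{i\ge0}z^i\sum_{k>i}p(k)\Big)$$
shows that the only zero in the closed unit disc is the double zero at 1. Hence $V(h)=h+d+\epsilon(h)$, where $d$ is a constant and $\epsilon$ decays exponentially.

Put $f(h)=L^{-1/2}\psi((h+d)/L)$ for real $h$, and $\tilde v_j=f+L^{-3/2}\epsilon$ on $h\geq 1$. Using $VW=V$,
$$\tilde v_jW(h)=\sum_{k\ge0}p(k)f(h+1-k)+\frac{\epsilon(h)}{L^{3/2}}-\sum_{k>h}p(k)\Big[f(h+1-k)-\frac{h+1-k+d}{L^{3/2}}\Big].$$
The first sum is $f+\kappa_2f''/2+O(1/j)$, and the last has norm $O(L^{-7/2})$. By (3), $\tilde v_j(T_j-W)=-\theta hf/j+O(1/j)$. Thus $\tilde v_jT_j=\lambda_j\tilde v_j+O(1/j)$.

Also $\tilde v_j-u_j=O(1/L)$ and $\tilde v_{j+1}-\tilde v_j=O(1/j)$. So for large $j$, the vector $v_j=\tilde v_j/\langle u_j,\tilde v_j\rangle$ satisfies
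$$s_j:=v_jT_j-\lambda_jv_{j+1}=O(1/j),\qquad\langle v_j,r_j\rangle=O(j^{-4/3}),\qquad v_j(1)=\frac{V(1)+O(1/L)}{L^{3/2}}.\tag{4}$$

*c) The spectral gap:* We claim that for some $c>0$ and all large $j$,
$$\|yT_j\|\le\lambda_j(1-cj^{-2/3})\|y\|\qquad\text{whenever }y\perp u_j.\tag{5}$$
Extend $y$ by 0 and $g$ by 1 to the left, and let $\tilde T(h,h+k-1)=p(k)g(h/j)^k$ on $\mathbb Z$. Its row sums are $R(h)=\hat p(g(h/j))$. Its column sums $c(h')$ satisfy $|c(h')-R(h)|=O((1+|h'-h|)/j)$. We have the identity
$$(y\tilde T)(h')^2=c(h')\sum_h\tilde T(h,h')y(h)^2-\frac12\sum_{h,i}\tilde T(h,h')\tilde T(i,h')\big(y(h)-y(i)\big)^2.$$
Summing over $h'$ and using (2) gives $\|yT_j\|^2\le(1+O(1/j))\|y\|^2-\mathcal E_j(y)$, where
$$\mathcal E_j(y)=\sum_h\big(1-R(h)^2\big)y(h)^2+\frac12\sum_{h,i}(\tilde T\tilde T^{\top})(h,i)\big(y(h)-y(i)\big)^2.$$
Since $\lambda_j^2=1-\kappa_2|a_1|/L^2+O(1/j)$, it suffices to show that $\liminf L^2\mathcal E_j(y_j)\ge\kappa_2|a_2|$ for unit vectors $y_j\perp u_j$.

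We may assume that $L^2\mathcal E_j(y_j)$ is bounded. Let $Y_j$ interpolate the values $Y_j(h/L)=L^{1/2}y_j(h)$ linearly. For $h/L$ in any bounded subset of $[0,\infty)$, we have uniformly
$$L^2\big(1-R(h)^2\big)=\kappa_2h/L+o(1),\qquad(\tilde T\tilde T^\top)(h,h+i)\to q(i).$$
Here $q$ is the law of the difference of two independent samples from $p$, so $q(1)>0$ and $\sum_i i^2q(i)=2\kappa_2$.

The terms with $i=1$ bound $Y_j$ in $H^1_{\rm loc}$. The first sum in $\mathcal E_j$ and the monotonicity of $R$ make the $L^2$ tails of $Y_j$ uniformly small. A subsequence therefore converges, in $L^2$ and weakly in $H^1_{\rm loc}$, to some $Y$ with $\|Y\|=1$, $Y(0)=0$ and $Y\perp\psi$. Lower semicontinuity, applied for each $i$, gives
$$\liminf L^2\mathcal E_j(y_j)\ge\kappa_2\int_0^\infty(Y'^2+\xi Y^2)\,d\xi\ge\kappa_2|a_2|.$$
The last inequality holds because $-\partial^2+\xi$, with a Dirichlet condition at 0, has eigenvalues $|a_i|$ and ground state $\psi$. This proves (5).

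*d) Convergence:* Fix a large $j_0$, and put $\Lambda_j=\prod_{j_0\le i<j}\lambda_i$. Write $x_j=\Lambda_j(\alpha_jv_j+y_j)$ with $y_j\perp u_j$. Then
$$\lambda_j(\alpha_{j+1}-\alpha_j)=\alpha_j\langle v_j,r_j\rangle+\langle y_j,r_j\rangle,$$
$$y_{j+1}=\lambda_j^{-1}(y_jT_j+\alpha_js_j)-(\alpha_{j+1}-\alpha_j)v_{j+1}.\tag{6}$$
Put $\omega_j=j^{1/3}\|y_j\|$. By (4) and (5), with constants independent of $j_0$,
$$|\alpha_{j+1}-\alpha_j|\le Cj^{-4/3}(|\alpha_j|+\omega_j),\qquad\omega_{j+1}\le\big(1-\tfrac c2j^{-2/3}\big)\omega_j+Cj^{-2/3}|\alpha_j|.$$
So $M_j=\max(|\alpha_j|,\,c\,\omega_j/2C)$ satisfies $M_{j+1}\le(1+O(j^{-4/3}))M_j$. Hence $\|y_j\|=O(j^{-1/3})$, and $\alpha_j=\alpha+O(j^{-1/3}M_{j_0})$ for some limit $\alpha$.

This argument applies to every starting vector $x_{j_0}\in\ell^2$, and $\alpha$ is a bounded linear functional of that vector. It is nonnegative on nonnegative vectors, because $\alpha_j=\langle x_j,u_j\rangle/\Lambda_j$. For $j_0$ large it is at least $1/2$ at $v_{j_0}$, so it is not zero. Our $x_{j_0}$ has positive entries, so $\alpha>0$.

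*e) The first coordinate:* Let $X_r$ be a sum of $r$ independent steps, each distributed as $k-1$ with $k\sim p$. The hitting time theorem [17] says that this walk first reaches $-h$ at time $r$ with probability $(h/r)\mathbb P[X_r=-h]$. This probability equals $W^{r-1}(h,1)\,p(0)$. Since $\max_h\mathbb P[X_r=h]=O(r^{-1/2})$ and $\mathbb EX_r^2=\kappa_2r$, the first column of $W^{r-1}$ has norm $O(r^{-3/4})$.

By (2) and (6), we have $|y_{j+1}|\le\lambda_j^{-1}|y_j|W+e_j$ entrywise, with $\|e_j\|=O(1/j)$. Iterate this over the last $r=\lfloor n^{2/3}\rfloor$ steps, during which the product of the $\lambda_j^{-1}$ is bounded. We get
$$|y_n(1)|=O\big(n^{-1/3}r^{-3/4}+n^{-1}r^{1/4}\big)=O(n^{-5/6}).$$
As $v_n(1)$ has order $n^{-1/2}$, it follows that $x_n(1)=\alpha\Lambda_nv_n(1)(1+O(n^{-1/3}))$. Summing $\log\lambda_j$ and using (4) completes the proof. □

### C. Proof of Theorem 2: randomized estimators

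*a) An exploration:* Give each vertex $v$ of a configuration $m$ *main slots* and $\ell_v$ *extra slots*, each holding an ordered list. The factor $(m+\ell_v)^{\overline{\iota_v}}$ counts the ways of placing the incoming edges in these lists. So $A_n$ counts configurations with such placements, weighted by $\prod_v\eta_v$.

All slots are initially closed. A non-root vertex is *released* as soon as all its non-loop edges lie in open slots, and its extra slots then open immediately. The root counts as released from the start.

Step 1 opens the $m$ extra slots of the root. Step $j\ge2$ opens the main slots of the $(j-1)$st released vertex, where the root comes first and the others are ordered by step of release and then by label. Each step lasts until no further vertex can be released.

Let $k_j$ be the number of vertices released in step $j$, let $K_j=1+\sum_{i<j}k_i$, and put $h_j=K_j-j+2$. Then $h_1=2$ and $h_{j+1}=h_j+k_j-1$. For $j\geq2$, $h_j$ counts the released vertices whose main slots are still closed. Acyclicity gives $h_j\ge1$ for $j\le n+1$, and $h_{n+2}=0$.

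Before step $j$, the number of positions at which an edge can be inserted is the number of open slots plus the number of non-loop edges of released vertices. The loops cancel in this sum, which equals
$$N_j=m(j-2+K_j)=m(2j-4+h_j).$$

Let $t(N,k)$ be the total weight of the ways in which $k$ given vertices can be released in a step that starts with $N$ old positions. Call a slot *fresh* if it is one of the $m$ slots just opened or an extra slot of one of these $k$ vertices. The requirements are as follows: all their non-loop edges lie in old or fresh slots, these edges form no cycle, and each vertex has an edge in a fresh slot. Choosing the labels of the root and of the vertices released in each step gives
$$\frac{A_n}{n!}=\sum_{(k_j)}\ \prod_{j=1}^{n+1}\frac{t(N_j,k_j)}{k_j!},\tag{7}$$
where the sum is over the paths described above.

*b) Estimates for $t$:* Put $M=(m-1)k$. Classifying by the number $M-e$ of edges in old slots gives
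$$t(N,k)=\sum_{e=0}^Mf(k,e)\,N^{\overline{M-e}},$$
with $f\ge0$ independent of $N$. The case $e=0$ means no loops and one fresh edge per vertex, so $f(k,0)=m^km^{\overline k}$.

For $e=1$ there are two possibilities.

- There are no loops, and one vertex has two fresh edges. This has weight $km^{k-1}\binom m2m^{\overline{k+1}}$.
- There is one loop, and every vertex has one fresh edge. The position of the loop has total weight $\binom m2$. The fresh edge of that vertex enters one of the $m$ slots just opened, after which the other fresh edges have $m+2$ positions. This has weight $km^{k-1}\binom m2(m-1)\,m\,(m+2)^{\overline{k-1}}$.

Adding the two,
$$f(k,1)=f(k,0)\,k(m+k)\,\frac{m(m-1)}{m+1}.$$

For an upper bound, mark one fresh edge of each vertex. The marked edges form a plane forest hanging from $m$ slots. Put $\delta=1/(N+m+k)$. If there are $l$ loops in total, the unmarked edges can be inserted in at most $(N+m+k+l)^{\overline{M-l}}\le\delta^l(N+m+k)^{\overline M}$ ways. Hence
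$$\frac{t(N,k)}{k!}\le(N+m+k)^{\overline M}\,[z^k]F^m,\qquad F=\Big(1-z\sum_{\ell<m}(m-\ell)c_\ell\,\delta^\ell F^\ell\Big)^{-1}.$$
Here $c_\ell$ is the sum of $\eta$ over the patterns with $\ell$ loops, so $c_0=1$.

For fixed $0<z<1/m$ and small $\delta$, the right side of the equation for $F$ maps $[0,2/(1-mz)]$ into itself, so $F(z)$ is bounded. Only finitely many pairs $(N,k)$ fail to make $\delta$ small. Thus for every $\varepsilon>0$,
$$t(N,k)\le C_\varepsilon\,k!\,(m+\varepsilon)^k(N+m+k)^{\overline M}\qquad\text{for all }N,k\ge0.\tag{8}$$
For $k\geq1$, taking $N=k^2$ in (8) gives $\sum_ef(k,e)(mk^2)^{-e}=O(k!(m+\varepsilon)^k)$. This controls the terms with $e\ge2$, and for $N\ge mk^2$ we obtain
$$t(N,k)=N^{\overline M}\Big(f(k,0)+\frac{f(k,1)}N+O\Big(\frac{k!\,(m+2\varepsilon)^k}{N^2}\Big)\Big).\tag{9}$$

*c) Applying Proposition 1:* With $K=j-2+h$ and $N=m(2j-4+h)$, define
$$T_j[h,k]=\Big(\frac m{m+1}\Big)^m\frac{t(N,k)}{k!}\prod_{r=1}^k\frac1{m(m+1)\,(2m(K+r))^{m-1}},$$
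$$p(k)=\binom{m+k-1}k\Big(\frac m{m+1}\Big)^m(m+1)^{-k}.$$
This negative binomial law has mean 1, $\kappa_2=(m+1)/m$ and $\kappa_3/\kappa_2=(m+2)/m$.

Let $X=2mK\ge N+m$. Split $X^{\overline{mk}}$ into $k$ blocks of $m$ factors, and use $X+mr\le m(X+r)$ for the first factor of each block. This gives
$$(X+k)^{\overline M}=\frac{X^{\overline{mk}}}{X^{\overline k}}\le m^k\prod_{r=1}^k(2m(K+r))^{m-1}.$$
So (8) yields $T_j[h,k]=O\big((\frac{m+\varepsilon}{m+1})^k\big)$ uniformly. After a slight increase of $\vartheta$, this bound implies (2) and (3) when $j$ is bounded or $k>j^{1/3}$. It also implies (3) when $kh\ge j$.

In the remaining cases (9) applies. Put $\Pi=N^{\overline M}/\prod_{r\le k}(2m(K+r))^{m-1}$. Uniformly in $h$,
$$\Pi=g(h/j)^k\big(1+O(k^2/j)\big),\qquad g(\xi)=\Big(\frac{2+\xi}{2+2\xi}\Big)^{m-1}.$$
This gives (2), with $\theta=(m-1)/2$. For $kh<j$,
$$\log\Pi=-\frac{\theta kh}j+\frac1j\Big(\frac{M(M-1)}{4m}-\frac{(m-1)k(k+1)}2\Big)+O\Big(\frac{k^3h^2}{j^2}\Big).$$
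Together with (9), this gives (3) with
$$b(k)=\frac{M(M-1)}{4m}-\frac{(m-1)k(k+1)}2+\frac{(m-1)k(m+k)}{2(m+1)}.$$
Since $\sum_kk^2p(k)=2+1/m$, we find
$$\bar b=-\frac{(m-1)(2m^2+2m+1)}{4m^2},\qquad\gamma=-\frac{(m-1)(2m^2+m+3)}{12m^2}.$$

Take $x_2(h)=T_1[2,h-1]$, which is positive and lies in $\ell^2$. The normalizing factors telescope along each path, so (7) becomes
$$\frac{A_n}{n!}=\Big(1+\frac1m\Big)^{mn}\big(m(m+1)(2m)^{m-1}\big)^{n-1}(n!)^{m-1}\,x_{n+1}(1).$$
By Theorem 1 and Stirling's formula, $n!P_n$ is a positive constant times
$$\rho^n\,n^{(m+1)/2}\,x_{n+1}(1)\,\big(1+O(1/n)\big).$$
Proposition 1 now gives (1), with $\beta=m/2+\gamma$ and $\mu=3|a_1|(\kappa_2\theta^2/2)^{1/3}$. □

We record a consequence for later use:
$$A_{n+1}/A_n=\Theta(n^m).\tag{10}$$

### D. Proof of Theorem 3

Let $Q_n(D)=w(D)/A_n$. By the proof of Theorem 1, the unlabeled graph has the same law under $Q_n$ as it has conditionally on success.

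Fix a topological order of each configuration $D$, starting at the root. Let $U(z)$ be the total degree of the vertex $z$ and all vertices before it. Fix an integer $r$. We enlarge a pair $(D,z)$ by loopless vertices $z_1,\dots,z_r$, placed directly after $z_0=z$ in the order, as follows.

- The first edge of $z_i$ goes to $z_{i-1}$.
- The other $(m-1)r$ new edges either all go to $z$ or all go to vertices before $z$.
- The edges that entered $z$ in $D$ are redistributed arbitrarily among $z_0,\dots,z_r$.

The result is acyclic. Suppose that $s$ of the new edges enter $\{z_0,\dots,z_r\}$, and insert them first. Summing over the redistributions then multiplies the weight by at least
$$\frac{(m+\ell_z+mr+s)^{\overline{\iota_z}}}{(m+\ell_z)^{\overline{\iota_z}}}\ge c_r\,d_z^{\,mr+s}.$$
In the first option $s=mr$. In the second $s=r$, and the remaining edges contribute a factor of at least $(U(z)-d_z)^{(m-1)r}$. So the enlargements of $(D,z)$ have total weight at least $c_r'\,w(D)\,(d_z^{m+1}U(z)^{m-1})^r$.

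Label the new vertices by elements of $[n+r]$, which can be done in at least $n^r$ ways. Assign the remaining labels to the old vertices, preserving their relative order. The resulting configuration and the label of $z_r$ determine $(D,z)$ and all the choices, by following first edges. Therefore (10) gives
$$\mathbb E_{Q_n}\sum_z\big(d_z^{m+1}U(z)^{m-1}\big)^r=O\Big(\frac{n^{1-r}A_{n+r}}{A_n}\Big)=O\big(n^{1+(m-1)r}\big).$$
Take $r$ large and apply Markov's inequality. With probability $1-O(n^{-B})$, every $z$ satisfies $d_z^{m+1}U(z)^{m-1}\le n^{m-1+\varepsilon}$.

Let $d_{(i)}$ be the $i$th largest degree, and let $z$ be the last, in the topological order, of $i$ vertices of largest degree. Then $d_z\ge d_{(i)}$ and $U(z)\ge i\,d_{(i)}$. Hence $d_{(i)}^{2m}\,i^{m-1}\le n^{m-1+\varepsilon}$, which proves the theorem. □

### E. Proof of Theorem 2: deterministic estimators

Let $m\ge3$. By Theorem 1, we must show that $A_n^{\rm sym}/A_n=O(n^{-1/5})$. The asymmetry theorem of [2] does not suffice, since $Q_n$ is concentrated on atypical graphs.

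An automorphism preserves the orientation, because the orientation is unique. Let $z$ be the first vertex in a topological order that a nontrivial automorphism moves, and let $z'$ be its image. All non-loop targets of $z$ are fixed. So $z$ and $z'$ are non-root vertices with the same non-loop targets, the same number $\ell$ of loops and the same in-degree $\iota$.

Delete $z'$ with its outgoing edges, and redirect its incoming edges to $z$. Since the targets agree, this creates no cycle. After an order-preserving relabeling, we have a configuration on $[n-1]$ with a marked vertex $z$.

To reverse the operation, we choose the label of $z'$, the numbering of its edges, and which half of the $2\iota$ incoming edges it receives. With $a=m+\ell$, the last choice contributes the weight ratio
$$\binom{2\iota}{\iota}\frac{(a^{\overline\iota})^2}{a^{\overline{2\iota}}}=\binom{\iota+a-1}{a-1}^2\Big/\binom{2\iota+a-1}{a-1}=O(d_z^{\,a-1}).$$
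Each restored non-loop edge $z'\to y$ contributes $O(d_y)$. By (10),
$$\frac{A_n^{\rm sym}}{A_n}=O\big(n^{1-m}\,\mathbb E_{Q_{n-1}}\Phi\big),\qquad\Phi=\sum_{z\ne\text{root}}d_z^{\,m-1+\ell_z}\prod_{z\to y}d_y,$$
where the product is over the non-loop edges leaving $z$.

Since $\Phi$ is polynomially bounded, we may assume the conclusion of Theorem 3. Put $\tau=2m/(m-1)\le3$. Then $\max_v d_v\le n^{1/\tau+\varepsilon}$, and $\sum_vd_v^q\le n^{q/\tau+O(\varepsilon)}$ for each fixed $q\ge\tau$. The vertices with $m-1+\ell_z\ge3$ therefore contribute at most
$$n^{(2m-1)/\tau+O(\varepsilon)}=n^{m-1-1/\tau+O(\varepsilon)}$$
to $\Phi$.

The only remaining case is $m=3$ with $\ell_z=0$, where $\tau=3$. By the arithmetic–geometric mean inequality and Hölder's inequality, these vertices contribute at most
$$\sum_{\text{edges }z\to y}d_z^2d_y^3\le\Big(3\sum_zd_z^3\Big)^{2/3}\Big(\sum_yd_y^{10}\Big)^{1/3}\le n^{16/9+O(\varepsilon)}.$$
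In all cases $A_n^{\rm sym}/A_n=O(n^{-2/9+O(\varepsilon)})$, and a small $\varepsilon$ finishes the proof. □

### F. Proof of Theorem 4

Theorem 1 holds with the same proof, now with no loops outside the root, $w\equiv1$ and $Z_n=((n-1)!)^m$.

In step $j=1,\dots,n$, open the $j$th released vertex. A vertex released in this step has $j^m-(j-1)^m$ possible tuples of targets. Before the step, $K=j-1+h$ vertices have been released, with $h=1$ initially. Put
$$T_j[h,k]=\frac{e^{-1}}{k!}\prod_{r=1}^k\frac{j^m-(j-1)^m}{m(j-1+h+r)^{m-1}},\qquad x_2(h)=T_1[1,h].$$
As in (7), $A_n/n!=(em)^{n-1}(n!)^{m-1}x_n(1)$. Hence $n!P_n=(em)^{n-1}n^mx_n(1)$.

Each factor of the product is at most 1. Expanding the factors gives (2) and (3), with $p$ the Poisson law of mean 1 and
$$g(\xi)=(1+\xi)^{1-m},\qquad\theta=m-1,\qquad b(k)=-(m-1)k^2/2.$$
Here $\kappa_2=\kappa_3=1$ and $\gamma=-(m-1)/3$. Proposition 1 completes the proof. □

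## IV. Future directions

We have shown that $C_m$ exists, but we have not evaluated it. For $m=2$ we have also not determined the value of the game for deterministic estimators. We expect that symmetric graphs then keep a positive share of the weight, so that randomization gains a constant factor. Finally, $\mathbb E[|\Gamma(G)|^{-1}]$ is one point on the curve of moments of $|\Gamma(G)|$. It would be interesting to know whether the stretched exponential is present for other moments.
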